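\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\wh{\widehat}
\def\ov{\overline}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\Tr{\mathrm{Tr}\,}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\mR{\mathbb{R}}
\def\fH{\mathfrak{H}}
\def\fF{\mathfrak{F}}
\def\fP{\mathfrak{P}}
\def\dom{\mathrm{dom}\,}
\def\diag{\mathrm{diag}}
\def\ox{\otimes}
\def\eps{\epsilon}

\title{\LARGE\bf Quadratic-exponential Costs and Sharp Robustness Bounds for
Linear Quantum Systems with a Photon Flux Description of Field Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic-exponential functional (QEF) of a linear quantum system is known
to bound its mean square cost over a quantum relative entropy ball. If the
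nominal input fields are in the vacuum state, however, no state in this ball
contains an input photon. We determine how far the bound extends to states
which do. For a stable open quantum harmonic oscillator, initialised at its
invariant state, we prove that the known upper bound at entropy rate $\nu$ is a
\emph{lower} bound for the worst-case cost rate over input states with mean
photon flux at most $\nu$. A correction, which involves the gain of the
two-point commutator kernel of the weighted system variables, turns it into an
upper bound. The corrected bound never exceeds the worst-case rate at flux
$\coth(1/2)\nu$. Examples show that the constants in these three inequalities
are optimal for this class of systems, and that no finite upper bound depends on
the QEF rate and $\nu$ alone. The proofs rest on a two-sided noncommutative
version of the Federbush-Gross inequality for positive quadratic functions of
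bosonic fields.
\end{abstract}

\section{INTRODUCTION}

Open quantum harmonic oscillators (OQHOs) model optical cavities, parametric
amplifiers and their feedback interconnections by linear Hudson-Parthasarathy
equations \cite{HP}. The fields which drive these equations are usually taken to
be in the vacuum state. In practice they also carry stray light, and a robust
performance criterion should limit its effect on the system.

For classical systems, robustness against uncertain noise is provided by
risk-sensitive costs, whose logarithms are dual to the relative entropy
\cite{DJP,PJD}. Quantum versions of this connection were found by James \cite{J}
and by Yamamoto and Bouten \cite{YB}. Vladimirov, Petersen and James \cite{VPJ18}
developed it for the quadratic-exponential functional (QEF) of \cite{VPJ17}. If
$\gamma(\theta)$ is the growth rate of the logarithm of the nominal QEF at risk
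sensitivity $\theta$, then, by \cite[Theorem 4]{VPJ18}, the quantity
\begin{equation}
\label{g}
  g(\eps):=\inf_{\theta>0}\frac{\eps+\gamma(\theta)}{\theta}
\end{equation}
bounds the mean square cost rate over the states whose relative entropy with
respect to the nominal state grows at rate at most $\eps$. This guarantee is one
of the motives for later work on computing the QEF \cite{VPJ19,VPJ21} and
minimising it by feedback \cite{VP}. The bound need not be attained
\cite{VPJ18,VPJ21}. Exact worst-case values over relative entropy and
sandwiched R\'enyi balls are given by Rey-Bellet \cite{RB} for faithful nominal
states of finite-level systems.

The vacuum is a pure state. Finite relative entropy therefore forces the actual
fields to be in the vacuum too, and only the initial system state remains
uncertain. Thus, the guarantee (\ref{g}) does not cover even one stray photon,
and computing the worst case over the entropy ball exactly would not change
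this. The question arises whether the vacuum QEF says anything about non-vacuum
fields, and how much.

We answer this question for stable OQHOs, initialised at the invariant state,
with a nonzero positive semi-definite cost. Let $w(\nu)$ be the worst-case cost
rate over all states with this initial marginal and mean input photon flux at
most $\nu>0$. The states need not be Gaussian or stationary. Our main result
(Theorem~\ref{th:main}) is
\begin{equation}
\label{chain}
  g(\nu)\<w(\nu)\<b(\nu)\<w(\kappa\nu),
  \qquad \kappa:=\coth\tfrac12=2.1639\ldots,
\end{equation}
where
\begin{equation}
\label{b}
  b(\nu):=\inf_{\theta>0}
  \Big(\frac{\gamma(\theta)}{\theta}+2\nu\omega\coth(\theta\omega)\Big)
\end{equation}
and $\omega$ is the $L^2$-gain of the two-point commutator kernel of the weighted
system variables. By the first inequality, there is no such system for which
$g(\eps)$ covers a flux larger than $\eps$. By the second, the quantity
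$(\eps+\gamma(\theta))/\theta$ always covers the flux
$\eps\tanh(\theta\omega)/(2\theta\omega)$. By the third, the resulting guarantee
loses at most a universal factor, whatever the order of the system. The constants
in all three inequalities are optimal, and the dependence on $\omega$ cannot be
removed (Theorem~\ref{th:sharp}).

Behind (\ref{chain}) are finite-horizon estimates for a positive quadratic
function $H$ of the fields. They compare $\ln\langle\re^{\theta H}\rangle$ in the
vacuum, from both sides, with the top of the spectrum of $\theta H$ minus a
multiple of the photon number $N$. Their closest predecessor is the inequality
$V\preccurlyeq 2N+\ln\langle\re^{V}\rangle$ for functions $V$ of \emph{commuting}
field variables, which is a form of the Gaussian logarithmic Sobolev inequality
of Federbush \cite{F} and Gross \cite{G}. It contains the case $\omega=0$ of our
Theorem~\ref{th:upper}, but fails for noncommuting variables with any fixed
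constant in place of $2$. The quantum logarithmic Sobolev inequalities for
bosonic semigroups in \cite{BM,CM} are of a different kind, since they compare
states with a thermal reference state. The spectrum of quadratic Hamiltonians is
itself well understood \cite{D,NNS}, and we borrow the completion of squares from
Bogoliubov's method \cite{LS}. What is new here, to the best of our knowledge, is
its sharp comparison with the QEF in the noncommutative case.

Section~\ref{sec:setting} describes the systems, costs and uncertainty class.
Section~\ref{sec:tilt} studies the exponentially tilted vacuum.
Section~\ref{sec:fock} compares the QEF with the photon number.
Section~\ref{sec:worst} deduces the bounds (\ref{chain}).
Section~\ref{sec:sharp} shows that they are sharp, and
Section~\ref{sec:conc} summarises the results and their scope.

\section{QUADRATIC-EXPONENTIAL COSTS AND UNCERTAIN FIELD STATES}
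\label{sec:setting}

We adopt the model of \cite{VPJ18}. A vector $X$ of $n$ self-adjoint system
variables obeys the Weyl form of the relations $[X,X^\rT]=2i\Theta$, where
$\Theta$ is real, antisymmetric and nonsingular. It evolves according to
\begin{equation}
\label{dX}
  \rd X=AX\rd t+B\rd W,\qquad
  \rd W\rd W^\rT=(I_m+iJ)\rd t,\qquad
  J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix},
\end{equation}
where $W$ consists of the $m$ quadratures of $m/2$ input fields, and the real
matrices $A$, $B$ satisfy $A\Theta+\Theta A^\rT+BJB^\rT=0$. Over the interval
$[0,t]$, the variables act on $\fH_0\ox\fF_t$, the product of the initial system
space and a Fock space.

Throughout the paper, $A$ is Hurwitz and the nominal state is
$\rho_0\ox\upsilon_t$. Here, $\upsilon_t$ is the vacuum, and $\rho_0$ is the
invariant zero-mean Gaussian state, whose covariance matrix $P+i\Theta$ is
determined by $AP+PA^\rT+BB^\rT=0$. Expectations in the nominal and actual states
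are written as $\wh\bE$ and $\bE$. For a real symmetric matrix
$\Pi\succcurlyeq0$, $\Pi\ne0$, let $\zeta:=\sqrt\Pi X$. The quadratic cost, its
QEF and the QEF rate are
\begin{equation}
\label{phi}
  \varphi(t):=\int_0^t\zeta(s)^\rT\zeta(s)\rd s,\qquad
  \Xi_\theta(t):=\wh\bE\re^{\theta\varphi(t)},\qquad
  \gamma(\theta):=\limsup_{t\to+\infty}\frac1t\ln\Xi_\theta(t).
\end{equation}
Sums of squares and their expectations are understood as quadratic forms. The
value $+\infty$ is allowed for $\Xi_\theta$ and $\gamma$.

The nominal covariance function $Z(s-s'):=\wh\bE(\zeta(s)\zeta(s')^\rT)$ is given
by $Z(\tau)=\sqrt\Pi\re^{\tau A}(P+i\Theta)\sqrt\Pi=Z(-\tau)^*$ for $\tau\>0$. Its
Fourier transform is $F(I_m+iJ)F^*$, where
$F(\lambda):=\sqrt\Pi(i\lambda I_n-A)^{-1}B$. Hence,
\begin{equation}
\label{gains}
  h:=2\sup_{\lambda\in\mR}\|F(\lambda)F(\lambda)^*\|,\qquad
  \omega:=2\sup_{\lambda\in\mR}\|F(\lambda)JF(\lambda)^*\|
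\end{equation}
are the norms of the convolution operators on $L^2(\mR)$ with the kernels
$2\Re Z$ and $2i\Im Z$. The second kernel is the two-point commutator of $\zeta$.
We have $0\<\omega\<h$, and $h>0$ because $P\succ0$. Removable singularities are
always filled in by continuity. In particular, $\omega\coth(\theta\omega)$ means
$1/\theta$ if $\omega=0$. We also need the nominal mean and variance rates of
$\varphi$,
\begin{equation}
\label{cum}
  \gamma_1:=\Tr(\Pi P),\qquad
  \gamma_2:=2\int_\mR
  \big(\|\Re Z(\tau)\|_2^2-\|\Im Z(\tau)\|_2^2\big)\rd\tau,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

If a state $\rho_t$ has finite relative entropy with respect to
$\rho_0\ox\upsilon_t$, its support is contained in that of the latter. Since
$\upsilon_t$ has rank one, $\rho_t=\rho'\ox\upsilon_t$ for some state $\rho'$ on
$\fH_0$. In order to describe uncertainty in the fields instead, let $N_t$ be the
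number operator on $\fF_t$, which counts the photons in all input channels during
$[0,t]$. For $\nu>0$, define
\begin{equation}
\label{w}
  \fP_{t,\nu}:=\big\{\rho_t:\ \mathrm{Tr}_{\fF_t}\rho_t=\rho_0,\
  \bE N_t\<\nu t\big\},\qquad
  w(\nu):=\lim_{t\to+\infty}\frac1t\sup_{\rho_t\in\fP_{t,\nu}}\bE\varphi(t).
\end{equation}
The existence of the limit is proved in Theorem~\ref{th:limit}. The class
$\fP_{t,\nu}$ admits coherent signals, squeezed light, photon wave packets and
entanglement with the initial system, subject only to the two constraints.

It is convenient to represent the initial state by past fields. Extend $W$ to the
whole time axis, let $\fF$ be the corresponding Fock space with vacuum vector
$\psi_0$ and number operator $N$, and put
\begin{equation}
\label{two}
  X(s)=\int_{-\infty}^s\re^{(s-\tau)A}B\rd W(\tau).
\end{equation}
In the vacuum, $X(0)$ is Gaussian with zero mean and covariance matrix
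$P+i\Theta$. By the Stone-von Neumann theorem, (\ref{two}) is therefore a
purification of the nominal model and has the same QEF.

Let $a$ be the column of annihilation operators for an orthonormal basis of the
one-photon space, and let $a^\#$ be the column of their adjoints, so that
$N=\sum_ja_j^\dagger a_j$. Expand $\sqrt2\zeta$ over a real orthonormal basis of
$L^2([0,t],\mR^n)$. The coefficients form a column $\xi$ of self-adjoint linear
functions of the fields, and $\varphi(t)$ takes the form
\begin{equation}
\label{H}
  H:=\frac12\sum_k\xi_k^2,\qquad \xi=La+\ov La^\#.
\end{equation}
The vacuum covariance matrix of $\xi$ is
\begin{equation}
\label{PhiS}
  LL^*=\Phi+S,\qquad \Phi:=\Re(LL^*),\qquad S:=i\,\Im(LL^*),
\end{equation}
where the real and imaginary parts are taken entrywise. Both $\Phi$ and $S$ are
self-adjoint, with $\Phi^\rT=\Phi$, $S^\rT=-S$ and $\Phi\succcurlyeq\pm S$. They
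represent the compressions to $[0,t]$ of the two convolution operators above.
Consequently,
\begin{equation}
\label{lims}
  \Tr\Phi=2\gamma_1t,\qquad \|S\|\<\omega,\qquad
  \lim_{t\to+\infty}\|\Phi\|=h,\qquad
  \lim_{t\to+\infty}\frac1t\Tr(\Phi^2-S^2)=2\gamma_2.
\end{equation}
In particular, $L$ is a Hilbert-Schmidt operator, and $\Phi$, $S$ are of trace
class. The next two sections apply to (\ref{H}) with an arbitrary
Hilbert-Schmidt operator $L$.

\section{EXPONENTIAL TILTING OF THE VACUUM STATE}
\label{sec:tilt}

If $\psi$ has at most $p$ photons, then $H\psi$ has at most $p+2$ photons and
$\|H\psi\|\<2(p+2)\|L\|_2^2\|\psi\|$. Such finite-photon vectors are thus
analytic for $H$, and $H$ is essentially self-adjoint on them by Nelson's theorem
\cite[Theorem X.39]{RS}. We regard the columns $\xi\psi$ and $a\psi$ as elements of
$\ell^2\ox\fF$. Then $\|\xi\psi\|^2=2\|\sqrt H\psi\|^2$ on $\dom\sqrt H$, and
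$\|a\psi\|^2=\|\sqrt N\psi\|^2$ on $\dom\sqrt N\subset\dom\sqrt H$.

For a unit vector $\psi\in\dom\sqrt N$, the relation
$[\xi_j,(La)_k^\dagger]=(\Phi+S)_{jk}$ gives
\begin{equation}
\label{U}
  \langle\xi_j\psi,\xi_k\psi\rangle=(U+S)_{jk},\qquad
  U_{jk}:=\Phi_{jk}+2\Re\langle\xi_j\psi,(La)_k\psi\rangle,
\end{equation}
with the inner product linear in its second argument. The operator $U$ is real
and symmetric, $U\succcurlyeq\pm S$, and $\bE H=\frac12\Tr U$ in the state $\psi$.
For any bounded self-adjoint operator $K$ on $\ell^2$, it follows that
\begin{equation}
\label{norm}
  \|L^*K\xi\psi\|^2=\Tr\big(K(\Phi+S)K(U-S)\big).
\end{equation}

Now let
\[
  f(\theta):=\ln\langle\psi_0,\re^{\theta H}\psi_0\rangle,\qquad
  \theta_*:=\sup\{\theta:\ f(\theta)<+\infty\},
\]
so that $f(\theta)=\ln\Xi_\theta(t)$ for the OQHO. We have $\theta_*>0$ because
$\psi_0$ is an analytic vector. For $0\<\theta<\theta_*$, the \emph{tilted vacuum}
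is the unit vector $\psi_\theta:=\re^{(\theta H-f(\theta))/2}\psi_0$. It is the
pure state version of the transformed density operator in
\cite[Section III]{VPJ18}. Denote its operator (\ref{U}) by $U_\theta$, and put
\begin{equation}
\label{MD}
  M_\theta:=\frac{I-\re^{-\theta S}}{2S},\qquad
  D_\theta:=\cosh(\theta S)-\frac{\sinh(\theta S)}{S}\Phi.
\end{equation}
The Fredholm determinant formula in the next theorem is essentially that of
\cite{VPJ19,VPJ21}, where the commutator operator is assumed to be injective. We
include a proof, since we also need the degenerate case and the action of $a$ on
$\psi_\theta$. Primes denote derivatives.

\begin{thm}
\label{th:tilt}
For $0<\theta<\theta_*$, the vector $\psi_\theta$ belongs to $\dom\sqrt N$, and
\begin{equation}
\label{tilt}
  a\psi_\theta=L^*M_\theta\xi\psi_\theta,\qquad
  U_\theta=-D_\theta'D_\theta^{-1},\qquad
  f(\theta)=-\frac12\ln\det D_\theta.
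\end{equation}
Also, $S\coth(\theta S)-\Phi$ is positive and boundedly invertible. If $\theta_*$
is finite, then $\det D_{\theta_*}=0$ and $f(\theta)\to+\infty$ as
$\theta\uparrow\theta_*$.
\hfill$\square$
\end{thm}
\begin{proof}
On finite-photon vectors, $aH=Ha+L^*\xi$ and $H\xi=\xi H-2S\xi$. Since
$a\psi_0=0$, these relations yield
\begin{equation}
\label{aHk}
  aH^k\psi_0=L^*\sum_{l=0}^{k-1}H^l\xi H^{k-1-l}\psi_0
  =L^*\sum_{j=1}^k\binom kj(-2S)^{j-1}\xi H^{k-j}\psi_0.
\end{equation}
The vector $\re^{zH/2}\psi_0$ is holomorphic in the half-plane $\Re z<\theta_*$
with respect to the graph norm of $H$. For a finite-photon vector $\chi$, the
function
\[
  z\mapsto\langle a_j^\dagger\chi,\re^{zH/2}\psi_0\rangle
  -\langle\chi,(L^*M_z\xi\re^{zH/2}\psi_0)_j\rangle
\]
is therefore holomorphic there. Since
$M_z=\sum_{j\>1}(z/2)^j(-2S)^{j-1}/j!$, all its derivatives at $0$ vanish by
(\ref{aHk}), so it is identically zero. This proves the first equality in
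(\ref{tilt}) entry by entry. Its right-hand side lies in $\ell^2\ox\fF$, whence
$\psi_\theta\in\dom\sqrt N$.

Substituting $La\psi_\theta=(\Phi+S)M_\theta\xi\psi_\theta$ into (\ref{U}), we
obtain
\[
  U_\theta-\Phi=(U_\theta+S)\ov{M_\theta}(\Phi-S)+(U_\theta-S)M_\theta(\Phi+S).
\]
Here, $\ov{M_\theta}+M_\theta=\sinh(\theta S)/S$ and
$\ov{M_\theta}-M_\theta=(\cosh(\theta S)-I)/S$, because $\ov S=-S$. Collecting the
terms with $U_\theta$ gives
\begin{equation}
\label{UD}
  U_\theta D_\theta=\cosh(\theta S)\Phi-S\sinh(\theta S)=-D_\theta'.
\end{equation}
For small $\theta$, the operator $D_\theta$ is invertible, and
$(\ln\det D_\theta)'=-\Tr U_\theta=-2f'(\theta)$. Hence,
$\det D_\theta=\re^{-2f(\theta)}$, first for small $\theta$, and then on
$[0,\theta_*)$ by analyticity. Thus, $D_\theta$ is invertible on this interval, and
(\ref{tilt}) is proved. The self-adjoint operator
$\theta(S\coth(\theta S)-\Phi)=\frac{\theta S}{\sinh(\theta S)}D_\theta$ is
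invertible and norm continuous on $[0,\theta_*)$. It equals $I$ at $\theta=0$, so
it stays positive.

Finally, $\re^f$ is the moment-generating function of a positive measure. By the
Landau-Pringsheim theorem \cite[Chapter II, Theorem 5b]{W}, a finite abscissa of
convergence $\theta_*$ is a singular point of this function. Since $\det D_\theta$
is entire in $\theta$, this forces $\det D_{\theta_*}=0$.
\end{proof}

\section{RELATIONS BETWEEN THE QEF AND THE PHOTON NUMBER}
\label{sec:fock}

The first two theorems of this section share the following preparation. Let
$0<\theta<\theta_*$. Replacing $L$ with $\sqrt\theta L$, we may assume that
$\theta=1$. Put
\[
  G:=S\coth S,\qquad T:=\frac{S}{\sinh S},\qquad\text{so that}\quad
  G\pm S=T\re^{\pm S}.
\]
Each theorem will be reduced to a trace inequality for the pair $(\Phi,S)$, and it
suffices to prove that inequality for finite matrices. Indeed, the compressions of
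$\Phi$ and $S$ to the first $r$ coordinates converge in trace norm as
$r\to+\infty$. They retain the relations $\Phi\succcurlyeq\pm S$, do not increase
$\|S\|$ and, for large $r$, retain the strict positivity of $G-\Phi$ from
Theorem~\ref{th:tilt}. Both sides of each inequality are continuous under this
convergence.

For finite matrices, define a Hermitian matrix $Q$ by
\begin{equation}
\label{Q}
  G-\Phi=\sqrt T\re^{-Q}\sqrt T.
\end{equation}
Since $D_1=T^{-1}(G-\Phi)$ and $-D_1'=T-\cosh(S)(G-\Phi)$, the expressions in
(\ref{tilt}) become
\begin{equation}
\label{fQ}
  f(1)=\frac12\Tr Q,\qquad U_1=\sqrt T(\re^Q-\cosh S)\sqrt T.
\end{equation}
The inequalities $\Phi\succcurlyeq\pm S$ say that
$\re^{-Q}\preccurlyeq\re^{\mp S}$. The logarithm is operator monotone \cite{B}, and
so $Q\succcurlyeq\pm S$. We work in an orthonormal eigenbasis of $S$ and denote the
moduli of its eigenvalues by $x_k$. Then
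\begin{equation}
\label{Qpos}
  Q\succcurlyeq0,\qquad Q_{kk}\>x_k,
\end{equation}
while $G$ and $T$ are diagonal with the entries $G_k:=x_k\coth x_k$ and
$T_k:=x_k/\sinh x_k$.

The quantity $\theta f'(\theta)-f(\theta)$ is the classical relative entropy
between the distributions of $H$ in the states $\psi_\theta$ and $\psi_0$. It turns
out to bound the mean number of photons created by the tilting.

\begin{thm}
\label{th:lower}
For $0<\theta<\theta_*$, the tilted vacuum satisfies
\begin{equation}
\label{Ntilt}
  \|\sqrt N\psi_\theta\|^2\<\theta f'(\theta)-f(\theta).
\end{equation}
Consequently, for every $\theta>0$,
\begin{equation}
\label{fup}
  f(\theta)\<\sup\big(\theta\bE H-\bE N\big),
\end{equation}
where the supremum is over the states on $\fF$ with $\bE N<+\infty$.
\hfill$\square$
\end{thm}
\begin{proof}
Let $\theta=1<\theta_*$. By (\ref{norm}) and (\ref{tilt}), the assertion
(\ref{Ntilt}) is the trace inequality
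\begin{equation}
\label{tr1}
  \Tr\big(M_1(\Phi+S)M_1(U_1-S)\big)\<\frac12\Tr U_1+\frac12\ln\det D_1.
\end{equation}
We pass to finite matrices. From (\ref{Q}) and (\ref{fQ}),
\[
  \Phi+S=\sqrt T(\re^S-\re^{-Q})\sqrt T,\qquad
  U_1-S=\sqrt T(\re^Q-\re^S)\sqrt T,\qquad
  R:=M_1T=(I+\re^S)^{-1}.
\]
Hence, the left-hand side of (\ref{tr1}) equals
\[
  \Tr\big(R(\re^S-\re^{-Q})R(\re^Q-\re^S)\big)
  =2\Tr(R^2\re^S\cosh Q)-\Tr(R^2\re^{2S})-\Tr(R\re^{-Q}R\re^Q).
\]
With $Y:=\re^{-Q/2}R\re^{Q/2}$, the last trace is
$\|Y\|_2^2\>|\Tr(Y^2)|=\Tr(R^2)$. Since $R^2\re^S=\frac14\cosh^{-2}(S/2)$, the
left-hand side of (\ref{tr1}) is at most
\[
  \frac12\Tr\big(\cosh^{-2}(S/2)(\cosh Q-\cosh S)\big).
\]
In view of (\ref{fQ}), it remains to show that $\sum_k(q_{x_k}(Q))_{kk}\>0$, where
\[
  q_x(u):=\frac{x}{\sinh x}(\re^u-\cosh x)-u
  -\frac{\cosh u-\cosh x}{\cosh^2(x/2)},\qquad x,u\>0.
\]
The inequality $\tanh(x/2)\<x/2$ is equivalent to $x/\sinh x\>\cosh^{-2}(x/2)$.
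Together with $\re^u\>\cosh u$, it shows that $q_x$ is convex on $[0,+\infty)$.
Moreover,
\[
  q_x(x)=0,\qquad q_x'(x)=(x\coth x-1)+(x-2\tanh(x/2))\>0.
\]
Therefore, $q_x(u)\>q_x'(x)(u-x)$ for all $u\>0$. Both parts of (\ref{Qpos}) now
give $(q_{x_k}(Q))_{kk}\>q_{x_k}'(x_k)(Q_{kk}-x_k)\>0$, which proves (\ref{Ntilt}).

Since $\bE H=f'(\theta)$ in the state $\psi_\theta$, this implies (\ref{fup}) for
$\theta<\theta_*$. The right-hand side of (\ref{fup}) is nondecreasing in $\theta$.
By the last assertion of Theorem~\ref{th:tilt}, it is therefore infinite for
$\theta\>\theta_*$.
\end{proof}

The opposite inequality holds if the photon number is given a larger weight. The
weight depends on $H$ only through the norm of the commutator matrix.

\begin{thm}
\label{th:upper}
Suppose $\|S\|\<\omega$. Then, for every $\theta>0$ and every state on $\fF$ with
$\bE N<+\infty$,
\begin{equation}
\label{FG}
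  \theta\bE H\<f(\theta)+2\theta\omega\coth(\theta\omega)\bE N.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
There is nothing to prove if $\theta\>\theta_*$. Let $\theta=1<\theta_*$, with
$\omega$ rescaled accordingly, and put $c:=\omega\coth\omega$. Then
$\Phi\prec G\preccurlyeq cI$. By linearity, it suffices to consider a pure state
$\psi\in\dom\sqrt N$.

We first complete the square. For a bounded real symmetric operator $K$, the
identities (\ref{U}) and (\ref{norm}) give
\begin{equation}
\label{sos}
  0\<\|a\psi-L^*K\xi\psi\|^2
  =\bE N-\Tr(K(U-\Phi))+\Tr(K\Phi KU)-\Tr((KS)^2).
\end{equation}
The terms linear in $S$ vanish, being traces of products of a symmetric and an
antisymmetric operator. Choose
\[
  K:=\sigma(\Phi),\qquad \sigma(x):=\frac1{2c+2\sqrt{c(c-x)}},\qquad x\<c.
\]
This function satisfies
\begin{equation}
\label{sig}
  \sigma-x\sigma^2=\frac1{4c},\qquad
  2cx\sigma=c-\sqrt{c(c-x)},\qquad
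  2c(x\sigma)^2=c-\sqrt{c(c-x)}-\frac x2.
\end{equation}
Thus, $K-K\Phi K=I/(4c)$, and (\ref{sos}) becomes
\[
  \bE H-2c\bE N\<\Delta:=2c\Tr(K\Phi)-2c\Tr((KS)^2).
\]
It remains to prove the trace inequality $\Delta\<-\frac12\ln\det D_1$. We pass to
finite matrices and estimate the two terms of $\Delta$ in turn.

The square root is operator monotone \cite{B}, so $\Phi\succcurlyeq\pm S$ implies
$K^{-1}\preccurlyeq\sigma(\pm S)^{-1}$. The eigenvalues of $KS$ are the minimax
values of the quotient $y^*Sy/(y^*K^{-1}y)$. Wherever this quotient is positive, it
is at least $y^*Sy/(y^*\sigma(S)^{-1}y)$. The positive eigenvalues of $KS$, in
decreasing order, thus dominate those of $\sigma(S)S$. The same argument with $-S$
in place of $S$ applies to the negative eigenvalues. Hence,
$\Tr((KS)^2)\>\sum_k(x_k\sigma(x_k))^2$, and (\ref{sig}) yields
\begin{equation}
\label{Delta}
  \Delta\<\sum_k\Big(\frac{x_k}2+\sqrt{c(c-x_k)}\Big)-\sqrt c\,\Tr\sqrt{cI-\Phi}.
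\end{equation}

Next, (\ref{Q}) provides the factorisation
\[
  cI-\Phi=C^*C,\qquad
  C:=\begin{bmatrix}\sqrt{cI-G}\\ \re^{-Q/2}\sqrt T\end{bmatrix}.
\]
We have $\Tr\sqrt{C^*C}\>\Re\Tr(V^*C)$ for every isometry $V$ of the same size as
$C$. Let $V$ consist of two real diagonal blocks $\diag(\alpha_k)$ and
$\diag(\beta_k)$ with $\alpha_k^2+\beta_k^2=1$. Maximisation over these entries,
followed by Jensen's inequality $(\re^{-Q/2})_{kk}\>\re^{-Q_{kk}/2}$, gives
\begin{equation}
\label{root}
  \Tr\sqrt{cI-\Phi}
  \>\sum_k\sqrt{c-G_k+T_k\big((\re^{-Q/2})_{kk}\big)^2}
  \>\sum_k\sqrt{c-G_k+T_k\re^{-Q_{kk}}}.
\end{equation}
Introduce the functions
\[
  r_k(u):=\frac u2+\sqrt{c(c-G_k+T_k\re^{-u})}.
\]
Since $G_k-T_k\re^{-x_k}=x_k$, the bounds (\ref{Delta}) and (\ref{root}) combine
into
\begin{equation}
\label{Delta2}
  \Delta\<\frac12\Tr Q-\sum_k\big(r_k(Q_{kk})-r_k(x_k)\big).
\end{equation}
For $u\>x_k$, the number $y:=T_k\re^{-u}$ satisfies $0<y\<1$ and
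$G_ky\<T_k^2\re^{-x_k}\cosh x_k\<1$. Therefore,
\[
  (c-G_k+y)-cy^2=(c-G_k)(1-y^2)+y(1-G_ky)\>0,
\]
which is equivalent to $r_k'(u)\>0$. By (\ref{Qpos}), every term of the sum in
(\ref{Delta2}) is nonnegative. Thus, $\Delta\<\frac12\Tr Q=-\frac12\ln\det D_1$.
\end{proof}

We will also use some more elementary estimates. Those for $\bE H$ are standard
in the theory of quadratic Hamiltonians; cf.\ \cite{D,NNS}. Put
\begin{equation}
\label{v}
  v(\eta):=\sup\{\bE H:\ \bE N\<\eta\},\qquad
  d:=\Tr(\Phi^2-S^2)=\|L^*\ov L\|_2^2.
\end{equation}

\begin{thm}
\label{th:elem}
For all $\theta>0$ and $\eta\>0$,
\begin{equation}
\label{elem}
  f(\theta)\>\frac\theta2\Tr\Phi+\frac{\theta^2}4d,\qquad
  2\|\Phi\|\eta\<v(\eta)-\frac12\Tr\Phi\<\sqrt{d\eta}+4\|\Phi\|\eta.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
Since $D_\theta''=S^2D_\theta$, Theorem~\ref{th:tilt} leads to the Riccati equation
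$U_\theta'=U_\theta^2-S^2$ with $U_0=\Phi$; cf.\ \cite{VPJ21}. As
$f'=\frac12\Tr U_\theta$, we obtain $f'(0)=\frac12\Tr\Phi$ and $f''(0)=d/2$. With
$U_\pm:=U_\theta\pm S\succcurlyeq0$,
\[
  f'''=\Tr\big(U_\theta(U_\theta^2-S^2)\big)
  =\frac12\Tr(U_+^2U_-+U_+U_-^2)\>0.
\]
This proves the first inequality for $\theta<\theta_*$. For the remaining $\theta$
it is trivial.

In a coherent state with $\bE a=\alpha$, we have $\bE N=\|\alpha\|^2$ and
$\bE H=\frac12\Tr\Phi+2\|\Re(L\alpha)\|^2$. The real-linear map
$\alpha\mapsto\Re(L\alpha)$ has squared norm $\|\Re(LL^*)\|=\|\Phi\|$, which gives
the lower bound on $v$.

For a pure state with $\bE N=\eta$, (\ref{U}) implies that
$\bE H-\frac12\Tr\Phi=\Re\langle a\psi,L^*\xi\psi\rangle\<\sqrt\eta\|L^*\xi\psi\|$.
The commutation relations give $\|L^*\ov La^\#\psi\|^2=d+\|L^\rT La\psi\|^2$. Since
$\|L\|^2\<2\|\Phi\|$, it follows that
\[
  \|L^*\xi\psi\|\<\|L^*La\psi\|+\|L^*\ov La^\#\psi\|\<\sqrt d+4\|\Phi\|\sqrt\eta.
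\]
The resulting bound is increasing and concave in $\eta$, so it extends to mixed
states.
\end{proof}

\section{TWO-SIDED BOUNDS FOR THE WORST-CASE QUADRATIC COST}
\label{sec:worst}

We return to the OQHO of Section~\ref{sec:setting} and write $v_t$ for the function
(\ref{v}) with $H=\varphi(t)$. In this function, the photons may arrive at any
time, including the past. The next theorem shows that this freedom does not affect
the growth rate.

\begin{thm}
\label{th:limit}
For every $\nu>0$, the limit $w(\nu)$ in (\ref{w}) exists and equals
$\lim_{t\to+\infty}v_t(\nu t)/t$. The function $w$ is finite and concave, and
$w(\nu)\>\gamma_1+2h\nu$. All its supergradients are at least $2h$.
\hfill$\square$
\end{thm}
\begin{proof}
Let $\varphi^\circ$ be the cost (\ref{phi}) for the process
$X^\circ(s):=\int_0^s\re^{(s-\tau)A}B\rd W(\tau)$. Let $u_t(\eta)$ be the supremum of
$\bE\varphi^\circ(t)$ over the states on $\fF_t$ with $\bE N_t\<\eta$. Averaging a
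state with its image under the parity operator $(-1)^{N_t}$ makes the field means
zero and changes neither $\bE N_t$ nor $\bE\varphi^\circ(t)$. Take the product of two
such states on $[0,t]$ and $[t,t+t']$. For $s\>t$, the vector $X^\circ(s)$ is the sum
of $\re^{(s-t)A}X^\circ(t)$ and a time-shifted copy of $X^\circ(s-t)$, and these two
terms are uncorrelated. Hence,
\[
  u_{t+t'}(\eta+\eta')\>u_t(\eta)+u_{t'}(\eta').
\]
By Fekete's lemma for nonnegative superadditive functions, $u_t(\nu t)/t$ has a
limit. Extending a state by the vacuum outside $[0,t]$ shows that $u_t\<v_t$, so
this limit is finite by (\ref{lims}) and (\ref{elem}).

Put $\delta_r^2:=\int_r^{+\infty}\Tr(\Pi\re^{sA}P\re^{sA^\rT})\rd s$, so that
$\delta_r\to0$ as $r\to+\infty$. In a state from $\fP_{t,\nu}$, Minkowski's
inequality for $X(s)=\re^{sA}X(0)+X^\circ(s)$ gives
\[
  \big|\sqrt{\bE\varphi(t)}-\sqrt{\bE\varphi^\circ(t)}\big|\<\delta_0.
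\]
Every field state with $\bE N_t\<\nu t$ is a marginal of a member of
$\fP_{t,\nu}$. Thus, $w(\nu)$ exists and equals the limit of $u_t(\nu t)/t$.

Now split the integral (\ref{two}) at $\tau=-r$. Any real $y\in L^2$ satisfies
$\bE\big((\int y^\rT\rd W)^2\big)\<(4\bE N+2)\|y\|^2$. Applying this to the part
$\tau<-r$, and a time shift to the other part, we obtain
\[
  \sqrt{v_t(\nu t)}\<\sqrt{u_{t+r}(\nu(t+r))}+\delta_r\sqrt{4\nu t+2}.
\]
Divide by $\sqrt t$, let $t\to+\infty$ and then $r\to+\infty$. Together with
$u_t\<v_t$, this shows that $v_t(\nu t)/t\to w(\nu)$.

Mixing of states makes $v_t$ concave, and hence $w$ is concave. The lower bound on
$w$ follows from (\ref{lims}) and (\ref{elem}). A supergradient smaller than $2h$
would contradict this bound for large $\nu$.
\end{proof}

We can now compare $w$ with the bound (\ref{g}) of \cite{VPJ18} and its corrected
version (\ref{b}).

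\begin{thm}
\label{th:main}
Suppose the OQHO (\ref{dX}) has a Hurwitz matrix $A$, the state $\rho_0$ is its
invariant state, and $\Pi\succcurlyeq0$ is nonzero. Then, for every $\nu>0$, the
worst-case cost rate (\ref{w}) satisfies
\begin{equation}
\label{main}
  g(\nu)\<w(\nu)\<b(\nu)\<\min\big\{w(\kappa\nu),\ g(2\nu)+2\omega\nu\big\},
\end{equation}
where $\kappa=\coth\frac12$ and $\omega$ is given by (\ref{gains}). Furthermore,
\begin{equation}
\label{small}
  \gamma_1+\sqrt{2\gamma_2\nu}\<g(\nu)\<w(\nu)
  \<\gamma_1+\sqrt{2\gamma_2\nu}+4h\nu.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
By Theorem~\ref{th:upper} and (\ref{lims}),
\[
  v_t(\nu t)\<\frac1\theta\ln\Xi_\theta(t)+2\omega\coth(\theta\omega)\nu t
\]
for all $\theta,t>0$. Theorem~\ref{th:limit} then gives $w(\nu)\<b(\nu)$. The
inequality $x\coth x\<1+x$ gives $b(\nu)\<g(2\nu)+2\omega\nu$.

Let $w$ be differentiable at a point $\nu'>0$, and put $\lambda:=w'(\nu')$. By
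Theorem~\ref{th:limit}, $\lambda\>2h\>2\omega$ and $\lambda>0$. Choose a
supergradient $\lambda_t$ of $v_t$ at $\nu't$, so that
\[
  v_t(\eta)\<v_t(\nu't)+\lambda_t(\eta-\nu't),\qquad\eta\>0.
\]
The concave functions $\nu\mapsto v_t(\nu t)/t$ converge pointwise to $w$, and
$\lambda_t$ lies between their right and left difference quotients at $\nu'$.
Hence, $\lambda_t\to\lambda$. If $0<\theta<1/\lambda$, then $\theta\lambda_t\<1$ for
large $t$, and Theorem~\ref{th:lower} yields
\[
  \ln\Xi_\theta(t)\<\sup_{\eta\>0}\big(\theta v_t(\eta)-\eta\big)
  \<\theta\big(v_t(\nu't)-\lambda_t\nu't\big).
\]
Consequently,
\begin{equation}
\label{key}
  \frac{\gamma(\theta)}\theta\<w(\nu')-\lambda\nu',\qquad0<\theta<\frac1\lambda.
\end{equation}
Substitute (\ref{key}) into (\ref{g}) and (\ref{b}), and let
$\theta\uparrow1/\lambda$. The function $x\coth x$ increases and
$\omega/\lambda\<\frac12$, so that $2\omega\coth(\omega/\lambda)\<\kappa\lambda$. We
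obtain
\[
  g(\nu)\<w(\nu')-\lambda(\nu'-\nu),\qquad
  b(\nu)\<w(\nu')-\lambda(\nu'-\kappa\nu).
\]
In particular, $g(\nu)\<w(\nu')$ if $\nu'\>\nu$, and $b(\nu)\<w(\nu')$ if
$\nu'\>\kappa\nu$. The concave function $w$ is continuous, and its points of
differentiability are dense. Letting $\nu'$ decrease to $\nu$ and to $\kappa\nu$,
respectively, completes the proof of (\ref{main}).

Theorem~\ref{th:elem} and (\ref{lims}) give the last inequality in (\ref{small}).
They also give
\begin{equation}
\label{gamlow}
  \gamma(\theta)\>\gamma_1\theta+\frac12\gamma_2\theta^2,
\end{equation}
whose substitution into (\ref{g}) proves the first one.
\end{proof}

Since $w$ is strictly increasing, $w(\nu)>g(\eps)$ whenever $\nu>\eps>0$. This
limits the reach of (\ref{g}) for every system under consideration. For weak
uncertainty, the limit is nearly attained. Indeed, if $\gamma_2>0$, then
(\ref{small}) shows that $(g(\nu)-\gamma_1)/(w(\nu)-\gamma_1)\to1$ as $\nu\to0$.

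The theorem also has a consequence for design. Concavity and nonnegativity of $w$
imply $w(\kappa\nu)\<\kappa w(\nu)$, and hence
\[
  w(\nu)\<b(\nu)\<\kappa w(\nu).
\]
Consider any family of systems which satisfy the assumptions of
Theorem~\ref{th:main}, such as the closed-loop systems formed by a plant and its
stabilising coherent controllers. A member which minimises $b(\nu)$ has a worst-case
cost rate within the factor $\kappa$ of the minimax value for the family. For fixed
$\theta$, the quantity to be minimised is the normalised QEF rate plus a penalty on
the commutator gain.

\section{SHARPNESS OF THE BOUNDS}
\label{sec:sharp}

Our examples are built from a damped cavity mode, for which $n=m=2$ and
\begin{equation}
\label{cav}
  \Theta=J,\qquad A=-\mu I_2,\qquad B=\sqrt{2\mu}I_2,\qquad
  \Pi=\diag(\pi_1,\pi_2),
\end{equation}
with $\mu>0$, $\pi_1>0$ and $0\<\pi_2\<\pi_1$. These matrices satisfy
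$A\Theta+\Theta A^\rT+BJB^\rT=0$. We have $P=I_2$ and
$Z(\tau)=\re^{-\mu|\tau|}(\Pi+i\sqrt{\pi_1\pi_2}J)$, so that
\begin{equation}
\label{cavpar}
  h=\frac{4\pi_1}\mu,\qquad\omega=\frac{4\sqrt{\pi_1\pi_2}}\mu,\qquad
  \gamma_1=\pi_1+\pi_2,\qquad\gamma_2=\frac{2(\pi_1-\pi_2)^2}\mu.
\end{equation}
For each $\mu$, any values $h>0$ and $\omega\in[0,h]$ can be obtained in this way.

Let $y_k$ be the eigenvalues of the integral operator on $L^2[0,t]$ with the kernel
$\frac\mu2\re^{-\mu|s-s'|}$. They satisfy $0\<y_k\<1$ and $\sum_ky_k=\mu t/2$. On the
corresponding two-dimensional subspaces, $S^2=\omega^2y_k^2I_2$ and
$\Phi=4y_k\Pi/\mu$. Hence, the operator $D_\theta$ in (\ref{MD}) has the eigenvalues
\begin{equation}
\label{cavD}
  \cosh(\theta\omega y_k)-\frac{4\pi_j}\mu\,\frac{\sinh(\theta\omega y_k)}\omega,
  \qquad j=1,2,\quad k\>1.
\end{equation}

\begin{thm}
\label{th:sharp}
The following assertions hold in the class of systems of Theorem~\ref{th:main}.

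(a) If $\gamma_2>0$ and $C>1$, then $g(C\nu)>w(\nu)$ for all sufficiently small
$\nu>0$.

(b) Let $\theta,\nu>0$, $\omega\>0$ and $\beta<2\omega\coth(\theta\omega)$. There is a
one-mode system with commutator gain $\omega$ for which
$w(\nu)>\gamma(\theta)/\theta+\beta\nu$.

(c) Let $0<C<\kappa$. There are a two-mode system and $\nu>0$ for which
$b(\nu)>w(C\nu)$.

(d) For any $\gamma_1,\omega>0$, there is a one-mode system with these parameters for
which $\gamma(\theta)=\gamma_1\theta$ and $w(\nu)=\gamma_1+2\omega\nu$ for all
$\theta,\nu>0$. In particular, no finite upper bound on $w(\nu)$ depends only on
$\nu$ and the function $\gamma$.
\hfill$\square$
\end{thm}
\begin{proof}
Assertion (a) follows from (\ref{small}), since
$(\sqrt C-1)\sqrt{2\gamma_2\nu}>4h\nu$ for small $\nu$.

For (b), fix $h$ with $\max(\omega,\beta/2)<h<\omega\coth(\theta\omega)$, and take the
cavity (\ref{cav}) with these $h$, $\omega$ and a damping rate $\mu$ to be chosen.
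The function $z(y):=h\tanh(\theta\omega y)/\omega$ satisfies $z(y)\<\theta hy$ and
$z(y)\<z(1)<1$ on $[0,1]$. The eigenvalues (\ref{cavD}) are at least $1-z(y_k)>0$,
and this remains true when $\theta$ is decreased. By Theorem~\ref{th:tilt}, we thus
have $\theta<\theta_*$ for every $t$, and
\[
  \ln\Xi_\theta(t)\<-\sum_k\ln(1-z(y_k))\<\frac{\theta h\mu t}{2(1-z(1))}.
\]
Therefore, $\gamma(\theta)\to0$ as $\mu\to0$. On the other hand,
$w(\nu)\>2h\nu>\beta\nu$ for all $\mu$ by Theorem~\ref{th:limit}. A sufficiently small
$\mu$ proves (b).

For (d), take $\pi_1=\pi_2=\gamma_1/2$ and $\mu=2\gamma_1/\omega$, so that $h=\omega$.
The eigenvalues (\ref{cavD}) are $\re^{-\theta\omega y_k}$. Hence, $\theta_*=+\infty$
and $\ln\Xi_\theta(t)=\theta\gamma_1t$. Dividing (\ref{FG}) by $\theta$ and letting
$\theta\to+\infty$, we obtain
\begin{equation}
\label{pass}
  \bE\varphi(t)\<\gamma_1t+2\omega\bE N.
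\end{equation}
Thus, $w(\nu)\<\gamma_1+2\omega\nu$, and Theorem~\ref{th:limit} provides the opposite
inequality.

For (c), take two cavities with separate input channels, and add their costs. The
first cavity is that of (d) with unit commutator gain. The second has $\pi_2=0$ and
$\pi_1=\sqrt{\mu/2}$. By (\ref{cavpar}), its commutator gain is $0$, its variance
rate is $1$, and its gain $h$ equals $\delta:=\sqrt{8/\mu}$. The combined system has
$\omega=1$ and $\gamma_2=1$. Let $\gamma_1$ be its mean rate, and put
$\nu:=\frac14\sinh^2\frac12$. By (\ref{gamlow}),
\begin{equation}
\label{blow}
  b(\nu)\>\gamma_1+\inf_{\theta>0}\Big(\frac\theta2+2\nu\coth\theta\Big)
  =\gamma_1+\frac14+2\kappa\nu,
\end{equation}
since the function being minimised is convex and stationary at $\theta=\frac12$.

Now suppose a state has mean photon numbers $\nu_1t$ and $\nu_2t$ in the two
channels, with $\nu_1+\nu_2\<C\nu$. Apply (\ref{pass}) to the first cavity. Apply
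(\ref{elem}) to the second one, for which $d=\Tr(\Phi^2)\<2t$ and
$\|\Phi\|\<\delta$. Since $\sqrt{2\nu_2}\<\frac14+2\nu_2$,
\[
  \frac1t\bE\varphi(t)\<\gamma_1+2\nu_1+\sqrt{2\nu_2}+4\delta\nu_2
  \<\gamma_1+\frac14+(2+4\delta)C\nu.
\]
By Theorem~\ref{th:limit}, the right-hand side bounds $w(C\nu)$. It is smaller than
the right-hand side of (\ref{blow}) once $\mu$ is so large that
$(1+2\delta)C<\kappa$.
\end{proof}

Taking $\beta=\eps/(\theta\nu)$ in (b) identifies the exact range of validity of the
guarantee from \cite{VPJ18} at a fixed $\theta$. For $\eps,\nu>0$, the inequality
$w(\nu)\<(\eps+\gamma(\theta))/\theta$ holds for all the systems with commutator gain
$\omega$ if and only if
\[
  \nu\<\frac\eps2\,\frac{\tanh(\theta\omega)}{\theta\omega}.
\]
Part (d) shows that minimising the QEF alone can be arbitrarily misleading. Let one
cavity have $\gamma_1=1$ and a large $\omega$, and another have $\gamma_1=2$ and
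$\omega=1$. The first has the smaller QEF for every $\theta$ and every horizon. Yet,
at any fixed flux, its worst-case cost rate exceeds that of the second by a factor
which tends to infinity with $\omega$.

\section{CONCLUSION}
\label{sec:conc}

A relative entropy ball centred at a vacuum input model admits no uncertainty in the
fields. We have shown that, for stable OQHOs initialised at the invariant state, the
vacuum QEF nevertheless measures robustness against non-vacuum fields when their
size is described by the photon flux. The entropy bound of \cite{VPJ18} is then a
lower bound on the worst-case cost rate. Together with the commutator gain, the QEF
rate gives an upper bound which is conservative by at most the factor $\coth\frac12$
in the flux, and this factor is optimal. The results concern positive semi-definite
quadratic costs and fields of finite flux. They do not cover white thermal noise,
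whose flux is infinite, or uncertainty in the system matrices.

\begin{thebibliography}{99}

\bibitem{BM}
S.Beigi, and H.Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic
systems, arXiv:2610.28902, 2026.

\bibitem{B}
R.Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{CM}
E.A.Carlen, and J.Maas, Gradient flow and entropy inequalities for quantum Markov
semigroups with detailed balance, \emph{J. Funct. Anal.}, vol. 273, 2017,
pp. 1810--1869.

\bibitem{D}
J.Derezi\'nski, Bosonic quadratic Hamiltonians, \emph{J. Math. Phys.}, vol. 58, 2017,
121101.

\bibitem{DJP}
P.Dupuis, M.R.James, and I.R.Petersen, Robust properties of risk-sensitive control,
\emph{Math. Control Signals Syst.}, vol. 13, 2000, pp. 318--332.

\bibitem{F}
P.Federbush, Partially alternate derivation of a result of Nelson,
\emph{J. Math. Phys.}, vol. 10, 1969, pp. 50--52.

\bibitem{G}
L.Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.}, vol. 97, 1975,
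pp. 1061--1083.

\bibitem{HP}
R.L.Hudson, and K.R.Parthasarathy, Quantum Ito's formula and stochastic evolutions,
\emph{Commun. Math. Phys.}, vol. 93, 1984, pp. 301--323.

\bibitem{J}
M.R.James, Risk-sensitive optimal control of quantum systems, \emph{Phys. Rev. A},
vol. 69, 2004, 032108.

\bibitem{LS}
E.H.Lieb, and J.P.Solovej, Ground state energy of the one-component charged Bose gas,
\emph{Commun. Math. Phys.}, vol. 217, 2001, pp. 127--163.

\bibitem{NNS}
P.T.Nam, M.Napi\'orkowski, and J.P.Solovej, Diagonalization of bosonic quadratic
Hamiltonians by Bogoliubov transformations, \emph{J. Funct. Anal.}, vol. 270, 2016,
pp. 4340--4368.

\bibitem{PJD}
I.R.Petersen, M.R.James, and P.Dupuis, Minimax optimal control of stochastic uncertain
systems with relative entropy constraints, \emph{IEEE Trans. Automat. Contr.},
vol. 45, 2000, pp. 398--412.

\bibitem{RS}
M.Reed, and B.Simon, \emph{Methods of Modern Mathematical Physics II: Fourier
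Analysis, Self-Adjointness}, Academic Press, New York, 1975.

\bibitem{RB}
L.Rey-Bellet, Quantum robustness via sandwiched R\'enyi divergences,
arXiv:2611.12738, 2026.

\bibitem{VP}
I.G.Vladimirov, and I.R.Petersen, Quadratic-exponential coherent feedback control of
linear quantum stochastic systems, arXiv:2308.03918, 2023.

\bibitem{VPJ17}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Multi-point Gaussian states,
quadratic-exponential cost functionals, and large deviations estimates for linear
quantum stochastic systems, arXiv:1707.09302, 2017.

\bibitem{VPJ18}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Risk-sensitive performance criteria and
robustness of quantum systems with a relative entropy description of state
uncertainty, arXiv:1802.00250, 2018.

\bibitem{VPJ19}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Frequency-domain computation of
quadratic-exponential cost functionals for linear quantum stochastic systems,
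arXiv:1911.03031, 2019.

\bibitem{VPJ21}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Quadratic-exponential functionals of
Gaussian quantum processes, arXiv:2103.09279, 2021.

\bibitem{W}
D.V.Widder, \emph{The Laplace Transform}, Princeton University Press, Princeton, 1941.

\bibitem{YB}
N.Yamamoto, and L.Bouten, Quantum risk-sensitive estimation and robustness,
\emph{IEEE Trans. Automat. Contr.}, vol. 54, no. 1, 2009, pp. 92--107.

\end{thebibliography}
\end{document}
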